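# The noise threshold of orthogonal relaxations for permutation synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation Synchronization matches $m$ sets of $n$ objects by solving an eigenvector relaxation and rounding its blocks. We determine how much additive Gaussian noise such a method can tolerate, as $n\to\infty$ with $m$ arbitrary. Suppose that the relaxation is equivariant under rotations of the individual sets, and that the rounding reads the blocks of a fixed number $r$ of sets. Whatever the running time, the fraction of correct matches tends to zero once the noise variance exceeds $m/n+r/(4\log n)$ by a constant factor. A constant factor below this level, an explicit spectral method gets almost all matches right. We also find the sharp threshold of the original algorithm for matching a set to its reference set. For $m\ll\sqrt{n/\log n}$ this threshold lies far beyond the spectral transition at $m/n$, yet it is worse than that of pairwise matching, and it falls like $1/m$ as sets are added.

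## 1 Introduction

When $m$ images show the same $n$ landmarks, the noisy matchings between pairs of images are highly redundant. Pachauri, Kondor and Singh [1] exploit this by collecting them in one matrix, computing its $n$ leading eigenvectors, and rounding one column of blocks with the Kuhn–Munkres algorithm. For Gaussian noise of variance $\eta^2$, they argue that recovery is impossible beyond the spectral transition $\eta^2=m/n$, and that their algorithm nearly reaches this level when $m/n$ is large. The argument uses a theorem on perturbations of fixed rank [2], whereas the signal has rank $n$.

In this paper we let $n$ grow and ask how far any method of this kind can go. Our criterion is the fraction of correct matches. We allow every relaxation that respects rotations of the individual sets, followed by any rounding that involves a fixed number $r$ of sets. The threshold of this class is exactly
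$$\eta_r^2=\frac mn+\frac{r}{4\log n}.$$
For $r=2$, the case of [1], this is the sum of the spectral threshold and the threshold for matching two sets alone. Each further set that is rounded jointly adds $1/(4\log n)$. The original algorithm does not attain $\eta_2^2$ in general. Its own threshold, which we also compute, falls short by a factor as large as order $\sqrt{n/\log n}$.

Earlier guarantees for Gaussian noise stay below the spectral transition. Ling [3] analyzes the eigenvector method for orthogonal synchronization when $\eta^2\le cm/(n+\log m)$. Gao and Zhang [4] and Nguyen and Zhang [5] attain the minimax error when $\eta^2\ll m/(n\log n)$ and $\eta^2\ll m/n^3$, respectively. Romanov and Gavish [6] locate the spectral transition for a fixed group. Li [7] gives a conditional computational lower bound at that transition for orthogonal synchronization with $n=m^{o(1)}$. Our lower bound is unconditional and holds for every $m$, but it concerns a class of estimators rather than all efficient algorithms.

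The threshold $1/(2\log n)$ for two sets is known [8]. For a fixed number of sets described by Gaussian features, all-or-nothing thresholds are proved in [9, 10]. The constant $r/4$, and the count of tuples in Proposition 1, are analogues of those of Wang and Hu [10]. That spectral thresholds can be crossed when there are many communities was shown for block models in [11, 12]. We also borrow the rounding of a weak diagonal signal from graph matching [13], and spectral filtering from rotation invariant denoising [14]. Our main new step is a sharp bound on the information that many rotated sets carry about the relative position of a few (Proposition 2).

## 2 Relaxing and rounding

Let $\sigma_1,\dots,\sigma_m$ be independent and uniform on $\mathbb S_n$, and let $\tau_{ji}=\sigma_j\sigma_i^{-1}$. A *GOE matrix of variance $v$* is symmetric, with independent centered Gaussian entries of variance $v$ above the diagonal and $2v$ on it. We observe
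$$\mathcal T=\big(P(\tau_{ji})\big)_{j,i=1}^m+\mathcal N,$$
where $P(\tau)$ is the permutation matrix of $\tau$, and $\mathcal N$ is GOE of known variance $\eta^2$. This is the model of [1], with the usual convention for the diagonal. Throughout, $n\to\infty$, while $m\ge2$ and $\eta$ may depend on $n$ arbitrarily. An estimator of $\tau_{21}$ outputs a map $\hat\tau$ on $\{1,\dots,n\}$. Its *accuracy* is the expected fraction of $p$ with $\hat\tau(p)=\tau_{21}(p)$.

We say that a possibly randomized estimator has *width $r$* if the law of its output is unchanged when $\mathcal T$ is replaced by $D\mathcal TD^\top$, for every
$$D=\operatorname{diag}(I,\dots,I,O_{r+1},\dots,O_m),\qquad O_i\in O(n),\quad O_i\mathbf 1=\mathbf 1.\tag{1}$$
Suppose that the solution $\mathcal P$ of a relaxation is equivariant under conjugation by these matrices. Then any rounding of its blocks $\mathcal P_{ji}$ with $i,j\le r$ has width $r$. Examples are:

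- every spectral filter of $\mathcal T$, with any number of eigenvectors;
- the semidefinite program with constraints $\mathcal P\succeq0$, $\mathcal P_{ii}=I$ and $\mathcal P_{ji}\mathbf 1=\mathbf 1$;
- exact maximization over $O(n)^m$.

The definition does not cover entrywise nonnegativity constraints [15], or rounding by clustering all rows [5].

### 2.1 Two thresholds

**Theorem 1.** *Fix $r\ge2$ and $\epsilon\in(0,1)$, and let $m\ge r$.*

*(a) If $\eta^2\ge(1+\epsilon)\eta_r^2$, the accuracy of every estimator of width $r$ tends to $0$.*

*(b) If $\eta^2\le(1-\epsilon)\eta_r^2$, an estimator of width $r$, running in time polynomial in $m$ and $n^r$, has accuracy tending to $1$.*

Let $F$ be the projection onto the $n$ leading eigenvectors of $\mathcal T$. The *eigenvector algorithm* of [1] estimates $\tau_{21}$ by $\arg\max_\tau\langle P(\tau),F_{21}\rangle$, so it has width 2. Let $x_m$ be the mean of the semicircle law on $[-2,2]$, conditioned on its top part of mass $1/m$. Set
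$$b=\frac2{x_m}\sqrt{\frac{2m(m-1)\log n}{n}},\qquad \theta_*=1-\frac1{\sqrt{1+b}},\qquad \eta_{\rm eig}^2=\frac{m}{n\theta_*^2}.$$

**Theorem 2.** *Fix $\epsilon\in(0,1)$. The accuracy of the eigenvector algorithm tends to $1$ if $\eta^2\le(1-\epsilon)\eta_{\rm eig}^2$, and to $0$ if $\eta^2\ge(1+\epsilon)\eta_{\rm eig}^2$.*

**Corollary 1.** *Let $\kappa_m=x_m^2/(m-1)$ and $\varphi=(1+\sqrt5)/2$.*

*(i) If $m\ll\sqrt{n/\log n}$, then $\eta_{\rm eig}^2\sim\kappa_m/(2\log n)$. Here $\kappa_m<1$, and $\kappa_m\sim4/m$ for large $m$.*

*(ii) If $m\gg\sqrt{n/\log n}$, then $\eta_{\rm eig}^2\sim m/n$.*

*(iii) The minimum of $\eta_{\rm eig}^2$ over $m$ is asymptotic to $\varphi^5/\sqrt{2n\log n}$, and is attained at $m\sim\varphi\sqrt{n/(2\log n)}$.*

*(iv) If $m\le(1-\epsilon)n/(2\log n)$, there is a noise level at which Kuhn–Munkres applied to the single block $\mathcal T_{21}$ has accuracy tending to $1$, while the eigenvector algorithm has accuracy tending to $0$.*

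**Proof.** Parts (i) and (ii) are the limits $b\to0$ and $b\to\infty$. We have $x_m\to2$. Moreover $\kappa_m$ is the squared correlation between a semicircular variable and an indicator, so $\kappa_m<1$. For large $m$, $\eta_{\rm eig}^2\sqrt{2n\log n}\sim b/\theta_*^2$, which has minimum $\varphi^5$ at $b=\varphi$. This gives (iii). In the range of (iv), these formulas give $\limsup 2\eta_{\rm eig}^2\log n<1$. Pairwise assignment succeeds when $\limsup2\eta^2\log n<1$ [8, Theorem 3.1]. ■

### 2.2 Resolvents and concentration

Put $N=mn$, $\theta=\sqrt{m/n}/\eta$ and $H=\mathcal T/(\eta\sqrt N)$. When analyzing our algorithms we may take every $\sigma_i$ to be the identity. Then
$$H=\theta\Pi+W,$$
where $\Pi=m^{-1}\mathbf 1\mathbf 1^\top\otimes I_n$ is a projection of rank $n$, and $W$ is GOE of variance $1/N$. We pass to subsequences freely, so that bounded parameters converge. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

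We use two standard facts. First, let a function be $\Lambda$-Lipschitz for $\|\cdot\|_F$, and evaluate it at $W$ or at a Haar element of $SO(N)$. It deviates from its mean by $t$ with probability at most $2e^{-cNt^2/\Lambda^2}$ [16]. Second, if $f$ is $\Lambda$-Lipschitz on $\mathbb R$, so is $A\mapsto f(A)$ on symmetric matrices with $\|\cdot\|_F$. The next lemma is also standard.

**Lemma 1.** *Let $A$ be a fixed symmetric matrix of size at most $N$, and let $W_t$ be GOE of variance $t/N$, with $t\le1$. For $y=\operatorname{Im}z>0$, put $G=(z-A-W_t)^{-1}$ and $g=N^{-1}\mathbb E\operatorname{tr}G$. Then*
$$(z-tg-A)\,\mathbb EG=I+\mathcal E,\qquad \mathcal E=t\,\mathbb E\big[(N^{-1}\operatorname{tr}G-g)G\big]+tN^{-1}\mathbb EG^2,\tag2$$
$$\operatorname{Var}\operatorname{tr}(SG)\le 2N^{-1}\,\mathbb E\|GSG\|_F^2\quad\text{for every fixed }S.\tag3$$
*If $y$ is bounded below, then $\|\mathbb EG-(z-tg-A)^{-1}\|=O(1/N)$. For a finite measure $\rho$, the equation $g=\int(z-tg-x)^{-1}d\rho(x)$ has at most one solution with $\operatorname{Im}g\le0$.*

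**Proof.** Equation (2) is Gaussian integration by parts in $\mathbb E[W_tG]$, and (3) is the Gaussian Poincaré inequality. With $\|G\|\le1/y$ they give the norm bound. For a solution $g$, the point $\omega=z-tg$ satisfies $t\int|\omega-x|^{-2}d\rho<1$, by taking imaginary parts. Two distinct solutions would give $t\int(\omega-x)^{-1}(\omega'-x)^{-1}d\rho=1$, contradicting Cauchy–Schwarz. ■

Suppose that $m\to\infty$ and $\theta$ converges. By Lemma 1, the spectrum of $H$ tends to the semicircle law $\rho_{\rm sc}$, whose Cauchy transform we call $g_{\rm sc}$. The measure $n^{-1}\operatorname{tr}(\Pi\,1_{\{\cdot\}}(H))$ tends in probability to the law with Cauchy transform $(z-\theta-g_{\rm sc})^{-1}$, namely
$$\frac{d\rho_{\rm sc}(x)}{1-\theta x+\theta^2}+1_{\theta>1}\,(1-\theta^{-2})\,\delta_{\theta+1/\theta}.\tag4$$
Deleting $r$ of the sets does not change these limits. For $\theta<1$, the generating function of the Chebyshev polynomials gives $\int(1-\theta x+\theta^2)^{-2}d\rho_{\rm sc}=1/(1-\theta^2)$.

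### 2.3 An optimal filter

Assume here that
$$\limsup\theta<1\qquad\text{and}\qquad\mu:=(\eta^2-m/n)^{-1/2}=O(\sqrt{\log n}).\tag5$$
Let $\mathsf K$ index the objects of the first $r$ sets, and let $\mathsf R$ index the rest. A *transversal* contains one object from each of the first $r$ sets. It has *order* $j$ if its members represent $j$ distinct underlying objects. The true transversals are those of order 1.

> **Algorithm 1** Filtered clique search
>
> **Input:** $\mathcal T$, $\eta$, $r$, and a constant $\delta\in(0,1)$.
>
> 1. Let $f(x)=\theta/(1-\theta\min(x,2)+\theta^2)$.
> 2. If $m<\sqrt n$, set $Z=\sqrt N H_{\mathsf{KK}}$. Otherwise set $Z=\sqrt{N(1-\theta^2)}\,\big(H_{\mathsf{KK}}+H_{\mathsf{KR}}f(H_{\mathsf{RR}})H_{\mathsf{RK}}\big)$.
> 3. Join objects $a,a'$ of different sets if $Z_{aa'}\ge\mu-\delta\sqrt{\log n}$.
> 4. If object $p$ of the first set lies in exactly one $r$-clique, let $\hat\tau(p)$ be the member of that clique in the second set. Otherwise choose $\hat\tau(p)$ arbitrarily.

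The matrix $Z$ is invariant under (1), so the algorithm has width $r$. Put $\zeta=ne^{-r\mu^2/4}$.

**Proposition 1.** *Under (5), a given true transversal is a clique with probability $1-o(1)$. For large $n$, the expected number of cliques of order $j$ through a given object is at most $n^{C\delta}\zeta^{j-1}$, where $C$ does not depend on $\delta$.*

**Proof.** Write $a=(i,p)$ and $a'=(i',q)$, with $i\ne i'$. We claim that, outside an event of probability $n^{-\omega(1)}$,
$$Z_{aa'}=\mu1_{p=q}+\xi_{aa'}+o(\sqrt{\log n}).$$
Here, conditionally on $H_{\mathsf{RR}}$, the sum of $\xi_{aa'}$ over any $k$ pairs within a transversal has log moment generating function $(1+o(1))k\lambda^2/2$, for $|\lambda|=O(\sqrt{\log n})$.

If $m<\sqrt n$, then $\theta\to0$ and $1/\eta\sim\mu$, so the claim is immediate. Otherwise $m\to\infty$. Column $a$ of $H_{\mathsf{RK}}$ is $(\theta\sqrt{m-r}/m)\,u_p+g_a/\sqrt N$. The $u_p$ are an orthonormal basis of the signal space of $H_{\mathsf{RR}}$, and the $g_a$ are independent standard Gaussian vectors. Put $\Phi=f(H_{\mathsf{RR}})$. Rotation invariance, (4) and concentration show that, with probability $1-n^{-\omega(1)}$,
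$$u_p^\top\Phi u_q=\frac{\theta\,1_{p=q}}{1-\theta^2}+o(1)\ \text{ for all }p,q,\qquad \frac{\|\Phi\|_F^2}{N}=\frac{\theta^2}{1-\theta^2}+o(1).$$
Expand $Z_{aa'}$, using $\sqrt N\theta/m=1/\eta$. The terms containing exactly one $g_a$ are conditionally Gaussian with variance $O(1/m)$, so they are negligible. The signal terms add up to
$$\frac{\sqrt{1-\theta^2}}{\eta}\Big(1+\frac{\theta^2}{1-\theta^2}\Big)1_{p=q}+o(\sqrt{\log n})=\mu1_{p=q}+o(\sqrt{\log n}).$$
What remains is $\xi_{aa'}=\sqrt{1-\theta^2}\,\big(\sqrt NW_{aa'}+g_a^\top\Phi g_{a'}/\sqrt N\big)$. A sum of $k$ such terms is a Gaussian plus an independent traceless Gaussian quadratic form of operator norm $O(N^{-1/2})$. Its variance is $(1+o(1))k$. The formula $\log\mathbb Ee^{\lambda g^\top Ag}=-\frac12\log\det(I-2\lambda A)$ now proves the claim.

The first assertion follows at once. By Chernoff's bound, a transversal with $k$ false pairs is a clique with probability at most $n^{O(\delta)}e^{-k\mu^2/2}$. There are $O(n^{j-1})$ transversals of order $j$ through a given object. Each has
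$$k\ge\binom r2-\binom{r-j+1}2\ge\frac{(j-1)r}2.\qquad■$$

**Proof of Theorem 1(b).** If $\eta^2\le(1-\epsilon/4)m/n$, use the eigenvector algorithm. It succeeds by the first half of Theorem 2, which Section 4 proves independently of Theorem 1.

Otherwise, add independent GOE noise to reach $\eta^2=(1-\epsilon/2)\eta_r^2$. This preserves width. Now $\theta^2\le(1-\epsilon)/(1-3\epsilon/4)$, so (5) holds, and $\zeta\le n^{-\epsilon/2}$. For small $\delta$, Proposition 1 shows that with probability $1-o(1)$ the only clique through a given object is the true one. ■

## 3 The lower bound

An estimator of width $r$ cannot tell whether the other $m-r$ sets have been rotated at random. We therefore study the model
$$Y=(O_iO_j^\top)_{i,j=1}^m+\mathcal N,$$
where the $O_i$ are independent Haar elements of $O(d)$. In Sections 3.1 and 3.2 we write $N=md$ and $\theta^2=m/(d\eta^2)$. Our aim is to bound $I_r=I(O_1,\dots,O_r;Y)$.

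We do so by revealing the relative rotations inside many small groups of sets, much as in the supervision experiment of [1], and measuring how the divergence from pure noise changes. This requires the divergence with its exact constant.

### 3.1 Divergence from pure noise

We need a sub-Gaussian bound of the kind used in [17]. We include a proof and make no claim of novelty for it.

**Lemma 2.** *If $O$ is Haar on $O(d)$, then $\mathbb Ee^{\langle S,O\rangle}\le e^{\|S\|_F^2/2d}$ for every $S$.*

**Proof.** Fix $c>1/d$, and let $S$ maximize $e^{-c\|S\|_F^2/2}\,\mathbb Ee^{\langle S,O\rangle}$. We may assume $S=\operatorname{diag}(s_i)$ with $s_i\ge0$. Let $\mathbb E_S$ denote expectation under the Haar measure tilted by $e^{\langle S,O\rangle}$. Stationarity gives $\mathbb E_SO_{ii}=cs_i$.

Differentiate $\mathbb E[O_{ij}e^{\langle S,O\rangle}]$ along a rotation of rows $i\ne j$. This gives
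$$\mathbb E_SO_{jj}=s_j\,\mathbb E_SO_{ij}^2-s_i\,\mathbb E_SO_{ij}O_{ji}.$$
Exchange $i$ and $j$, and use the invariance of $\mathbb E_S$ under transposition. We get $(s_i^2-s_j^2)\,\mathbb E_SO_{ij}^2=c(s_i^2-s_j^2)$. Hence $\mathbb E_SO_{ij}^2=c$ whenever $s_i\ne s_j$.

Suppose that exactly $k<d$ of the $s_i$ are maximal. Let $\Sigma$ be the projection onto those coordinates, minus $(k/d)I$. Then
$$\mathbb E_S\operatorname{tr}(\Sigma O\Sigma O^\top)=k(d-k)(1/d-c)<0.$$
On the other hand, $\operatorname{tr}(\Sigma O\Sigma O^\top)(\operatorname{tr}SO)^\ell=\langle v,\pi(O)v\rangle$ for $v=\Sigma\otimes(S^{1/2})^{\otimes\ell}$ and an orthogonal representation $\pi$. Since $\mathbb E\pi(O)$ is an orthogonal projection, the Haar mean is nonnegative for every $\ell$. Summing the exponential series gives a contradiction.

Thus $S=sI$. The moment $\mathbb E(\operatorname{tr}O)^\ell$ is the dimension of the space of invariants in $(\mathbb R^d)^{\otimes\ell}$, which is spanned by pairings [18]. So $\mathbb Ee^{s\operatorname{tr}O}\le e^{s^2/2}$, and the maximum is at most 1. Let $c\downarrow1/d$. ■

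Take weights $w_i\in\{1,r\}$ with sum $m$, and put $\bar w=\sum_i w_i^2/m$. Let $X$ be the matrix with blocks $\sqrt{w_i/m}\,O_i$ stacked vertically, so that $X^\top X=I_d$. Let $\mathcal D(w)$ be the Kullback–Leibler divergence of $\theta XX^\top+W$ from $W$, where $W$ is GOE of variance $1/N$.

Let $X'$ be an independent copy of $X$. Lemma 2 gives $\mathbb Ee^{\langle S,X^\top X'\rangle}\le e^{\bar w\|S\|_F^2/2N}$. Averaging over a Gaussian $S$, we obtain
$$\mathbb E\exp\big(\lambda N\|X^\top X'\|_F^2/2\big)\le(1-\lambda\bar w)^{-d^2/2}\qquad(0\le\lambda\bar w<1).\tag6$$

The next lemma is a growing rank analogue of the rank one formula in [19].

**Lemma 3.** *Let $x=\theta^2\bar w<1$.*

*(a) We have $\ x/4\le\mathcal D(w)/d^2\le-\frac12\log(1-x)-x/4$.*

*(b) If $m,d\to\infty$ and $x$ converges in $(0,1)$, then $\mathcal D(w)/d^2=-\frac14\log(1-x)+o(1)$.*

**Proof.** (a) The diagonal blocks of $XX^\top$ are deterministic, and contribute exactly $d^2x/4$. The other blocks contribute at most the logarithm of the second moment of their likelihood ratio. That moment is $\mathbb E\exp(N\theta^2\|X^\top X'\|_F^2/2-d^2x/2)$. Apply (6).

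(b) *Step 1: observing gradually.* Let $W_t$ be a symmetric Brownian motion with $W_1$ distributed as $W$. Let $\mathbb P_S$ be the law of $H_t=tS+W_t$ at the times $t_j=j\theta^2/\ell$, for $0\le j\le\ell$. Its likelihood ratio with respect to $\mathbb P_0$ is
$$\exp\big(N\langle S,H_{\theta^2}\rangle/2-N\theta^2\|S\|_F^2/4\big).$$
Let $\mathbb P$ be the mixture over $S=XX^\top$, and let $\mathcal L=d\mathbb P/d\mathbb P_0$. Then $\mathcal D(w)=\mathbb E_{\mathbb P}\log\mathcal L$.

Put $c_j=\bar w/(1-t_j\bar w)$ and $v_*=-\frac{d^2}2\log(1-x)$. Fix a small $\delta>0$. Choose the constant $\ell$ so large that
$$v:=\frac{d^2}{2}\sum_{j<\ell}\frac{\theta^2}{\ell}\,c_j\in[(1-\delta)v_*,\,v_*].$$

*Step 2: estimating the signal.* We construct symmetric matrices $B_j$, depending only on $H_{t_j}$, with $\|B_j\|_F^2\le(1+\delta)Nc_j$. They will satisfy
$$|\langle B_j,XX^\top\rangle-dc_j|\le\delta dc_j\tag7$$
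except with probability $e^{-\Omega(Nd)}$, both when $S=XX^\top$ and when $S=XX^\top+X'X'^\top$.

Write $t=t_j$, and fix a small $\kappa>0$. Set
$$\Delta=\operatorname{diag}(w_i)\otimes I_d,\qquad M=(\mathrm i\kappa+\Delta^{-1})^{-1},\qquad z=\mathrm i\kappa+tN^{-1}\operatorname{tr}M.$$
With $u=\|M\|_F^2/N\le\bar w$, we have $\operatorname{Im}z=\kappa(1-tu)\ge\kappa(1-x)$. Let $G=(z+\Delta^{-1}-H_t)^{-1}$. Define $B_j=\operatorname{Re}G$ if $\|G\|_F^2\le(1+\delta)Nc_j$, and $B_j=0$ otherwise.

Condition on $S$, which has rank at most $2d=o(N)$. By Lemma 1,
$$g=N^{-1}\operatorname{tr}(z-tg+\Delta^{-1})^{-1}+o(1).$$
The number $N^{-1}\operatorname{tr}M$ solves this equation exactly, so uniqueness gives $g=N^{-1}\operatorname{tr}M+o(1)$. Consequently
$$\frac{\mathbb E\|G\|_F^2}{N}=-\frac{\operatorname{Im}g}{\operatorname{Im}z}=\frac u{1-tu}+o(1)\le c_j+o(1).$$
By concentration of $N^{-1}\operatorname{tr}G$, we have $B_j=\operatorname{Re}G$ except with probability $e^{-\Omega(N^2)}$.

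First let $S=XX^\top$. We have $X^\top MX=hI$, where $h=m^{-1}\sum_i w_i^2/(1+\mathrm i\kappa w_i)=\bar w+O(\kappa)$. Lemma 1 and the Woodbury identity give
$$X^\top(\mathbb EG)X=X^\top(M^{-1}-tXX^\top)^{-1}X+o(1)=\frac{h}{1-th}I+o(1)$$
in operator norm. The function $d^{-1}\operatorname{tr}X^\top GX$ is $O(d^{-1/2})$-Lipschitz in $W_t$. For small $\kappa$ this proves (7), with $\delta/2$ in place of $\delta$.

Now add $X'X'^\top$ to $S$. The new resolvent $G'$ satisfies $G'-G=tGX'X'^\top G'$, so
$$|\operatorname{tr}X^\top(G'-G)X|=O(\sqrt d)\,\|X^\top GX'\|_F.$$
The matrix $X'$ is independent of $(X,G)$, and by Lemma 2 it is sub-Gaussian with variance proxy $r/N$. As in (6), $\mathbb E\exp(cN\|X^\top GX'\|_F^2)\le e^{O(d^2)}$ for some $c>0$. Since $Nd\gg d^2$, for each fixed $\delta'>0$ we have $\|X^\top GX'\|_F^2\le\delta'd$ except with probability $e^{-\Omega(Nd)}$. This proves (7) in the second case. In that case it also holds for $X'$, by symmetry.

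*Step 3: the two bounds.* Define
$$\psi=\frac d2\sum_{j<\ell}\langle B_j,H_{t_{j+1}}-H_{t_j}\rangle.$$
Given $S$, this is a drift term plus a martingale with conditionally Gaussian increments. Their conditional variances sum to at most $(1+\delta)v$. So the martingale exceeds $s$, in either given direction, with probability at most $e^{-s^2/(2(1+\delta)v)}$. On the event (7), each of the one or two spikes contributes between $(1-\delta)v$ and $(1+\delta)v$ to the drift term.

The event $\{\psi\ge(1-2\delta)v\}$ has $\mathbb P$-probability $1-o(1)$, and $\mathbb P_0$-probability at most $e^{-(1/2-O(\delta))v}$. Data processing gives $\mathcal D(w)\ge(1/2-O(\delta))v_*$.

For the upper bound, let $\mathcal A=\{\psi\le(1+2\delta)v\}$, so that $\mathbb P(\mathcal A)\to1$. With $\Theta=\exp(N\theta^2\|X^\top X'\|_F^2/2)$, multiplying likelihood ratios gives
$$\mathbb E_{\mathbb P}[\mathcal L1_{\mathcal A}]=\mathbb E\big[\Theta\;\mathbb P_{XX^\top+X'X'^\top}(\mathcal A)\big].$$
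By (6), $\mathbb E\Theta\le e^{v_*}$, and $\mathbb E\Theta^p\le e^{O(d^2)}$ for some fixed $p>1$. By Hölder's inequality, the event that (7) fails for some $j$ and either spike contributes $e^{O(d^2)-\Omega(Nd)}=o(1)$. Otherwise $\mathcal A$ forces the martingale below $-(1-4\delta)v$. Hence
$$\mathbb E_{\mathbb P}[\mathcal L1_{\mathcal A}]\le e^{(1/2+O(\delta))v_*}.$$
Also $\mathbb E_{\mathbb P}\mathcal L=\mathbb E\Theta\le e^{v_*}$. Applying Jensen's inequality separately on $\mathcal A$ and on its complement gives
$$\mathcal D(w)\le(1/2+O(\delta))v_*+\mathbb P(\mathcal A^c)\,v_*+\log2.$$
Let $\delta\to0$. ■

### 3.2 The information about $r$ sets

**Proposition 2.** *Fix $r$, and let $d\to\infty$ and $\limsup\theta<1$. If $\theta\to0$ or $m\to\infty$, then*
$$I_r\le(1+o(1))\,\frac{r(r-1)}4\cdot\frac{d}{\eta^2-m/d}.$$

**Proof.** Choose $k$ disjoint groups of $r$ sets, and let $R_j$ list the relative rotations within group $j$. The law of $Y$ given the rotations of one group depends only on $R_j$, so $I(R_j;Y)=I_r$. The $R_j$ are independent, so $kI_r\le I(R_1,\dots,R_k;Y)$.

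Given all the $R_j$, we can rotate the sets of each group so that their $O_i$ coincide. A further orthogonal change of basis turns each group into one set of weight $r$, together with rows and columns of pure noise. The resulting weights $w$ have $\bar w=1+kr(r-1)/m$. Writing mutual information as a difference of divergences from pure noise, we obtain
$$kI_r\le\mathcal D(w)-\mathcal D(1,\dots,1).$$

If $\theta\to0$, take $k=\lfloor m/r\rfloor$. Lemma 3(a) bounds the right side by $d^2\theta^2(\bar w-1)/4+O(d^2\theta^4)$. Hence $I_r\le(1+O(\theta^2))\,r(r-1)d^2\theta^2/(4m)$.

If $\theta$ has a positive limit, take $k=\lfloor\delta m\rfloor$ with $\delta$ small. Lemma 3(b) gives
$$I_r\le\frac{d^2}{4\delta m}\left(\log\frac{1-\theta^2}{1-\theta^2(1+\delta r(r-1))}+o(1)\right).$$
Now let $\delta\to0$. Both bounds have the stated form, because $d^2\theta^2/(m(1-\theta^2))=d/(\eta^2-m/d)$. ■

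### 3.3 From information to accuracy

**Proof of Theorem 1(a).** An estimator may add noise itself, so we can assume $\eta^2=(1+\epsilon)\eta_r^2$. Then (5) holds and $\zeta\ge n^{\epsilon/(1+\epsilon)}$. If $m$ is bounded, then $\theta\to0$.

Let $\tilde{\mathcal T}=D\mathcal TD^\top$, where the blocks $O_{r+1},\dots,O_m$ in (1) are independent and uniform. The estimator has the same accuracy on $\tilde{\mathcal T}$ as on $\mathcal T$, and Algorithm 1 builds the same graph from both.

Restrict every block of $\tilde{\mathcal T}$ to $\mathbf 1^\perp$. The discarded coordinates are independent of everything else. What remains is $Y$ with $d=n-1$, conditioned on values of $O_1,\dots,O_r$ determined by $\sigma_1,\dots,\sigma_r$. By rotation invariance, the divergence of this conditional law from the law of $Y$ is the same for all such values, so it equals $I_r$. Thus $I(\sigma_1,\dots,\sigma_r;\tilde{\mathcal T})\le I_r$.

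Let $V_p=(\tau_{21}(p),\dots,\tau_{r1}(p))$, and write $\mathsf H$ for entropy. Proposition 2 gives
$$\sum_p\mathsf H(V_p\mid\tilde{\mathcal T},\hat\tau)\ge(r-1)\log n!-I_r\ge n(r-1)\log\zeta-o(n\log n).\tag8$$

We bound the same entropies from above using the graph. By Proposition 1 and Markov's inequality, the following hold with probability $1-o(1)$:

- the true transversal through $p$ is a clique;
- at most $n^{2C\delta}\zeta^{r-1}$ cliques contain $p$;
- at most $n^{2C\delta}\zeta^{r-2}$ cliques contain both $p$ and $\tau_{21}(p)$.

The last bound holds because such cliques have order at most $r-1$.

To describe $V_p$, first say whether these events hold and, if so, whether $\hat\tau(p)$ is correct. Then give the position of $V_p$ in the list of cliques through $p$, or in the list through $p$ and $\hat\tau(p)$ if that match is correct. When the events fail, write out $V_p$ in full. With $a_p=\Pr(\hat\tau(p)=\tau_{21}(p))$, this gives
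$$\mathsf H(V_p\mid\tilde{\mathcal T},\hat\tau)\le(r-1-a_p)\log\zeta+(2C\delta+o(1))\log n.$$
Comparing with (8), the accuracy is at most $2C\delta(1+\epsilon)/\epsilon+o(1)$. Since $\delta$ is arbitrary, it tends to 0. ■

## 4 Analysis of the eigenvector algorithm

Return to $N=mn$ and $H=\theta\Pi+W$. Put $\alpha=1/m$, $\Pi_1=\Pi$ and $\Pi_0=I-\Pi$, and let $n_j$ be the rank of $\Pi_j$. The quantity that governs the algorithm is
$$\gamma=\operatorname{tr}(\Pi_1F)/n_1-\operatorname{tr}(\Pi_0F)/n_0.$$
For each fixed $W$, it is nondecreasing in $\theta$. Indeed, $\operatorname{tr}\Pi F$ is a subgradient of the sum of the $n$ largest eigenvalues, which is convex in $\theta$.

### 4.1 The overlap below the transition

**Proposition 3.** *If $\limsup\theta<1$ and $\theta/m\to0$, then*
$$\gamma=(1+o(1))\,\frac{x_m}{2m}\big((1-\theta)^{-2}-1\big)+O_P(n^{-1/2}).$$

**Proof.** Let
$$J(\omega)=\omega+\frac{\alpha}{\omega-\theta}+\frac{1-\alpha}{\omega},\qquad \Omega=\Big\{\operatorname{Im}\omega>0:\ \frac{\alpha}{|\omega-\theta|^2}+\frac{1-\alpha}{|\omega|^2}<1\Big\}.$$
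Thus $\Omega$ is the set where $\omega$ and $J(\omega)$ both lie in the upper half-plane. By Biane [20], $J$ maps $\Omega$ conformally onto that half-plane, and its inverse $\omega(z)$ extends continuously to $\mathbb R$. Moreover, $z-\omega(z)$ is the Cauchy transform of the free convolution $\rho$ of $\rho_{\rm sc}$ with $\alpha\delta_\theta+(1-\alpha)\delta_0$.

On $\Omega$, one of $|\omega|$ and $|\omega-\theta|$ exceeds 1, so both exceed $1-\theta$. Hence $\hat g_j(z)=1/(\omega(z)-j\theta)$ is bounded by $K=1/(1-\theta)$, for $j=0,1$. It is the Cauchy transform of the probability measure $d\rho_j=|\omega(x)-j\theta|^{-2}d\rho$.

*Step 1: comparing transforms.* Let $\nu_j=\operatorname{tr}(\Pi_j1_{\{\cdot\}}(H))/n_j$, and let $g_j$ be the Cauchy transform of $\mathbb E\nu_j$. Put $\Lambda=\max_j|g_j|$, and assume $y=\operatorname{Im}z\ge y_0:=11Kn^{-1/2}$. We have $\mathbb E\|G\Pi_j\|_F^2\le n_j\Lambda/y$. So (2), (3) and Cauchy–Schwarz give
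$$g_j=\frac{1+\varepsilon_j}{z-g-j\theta},\qquad|\varepsilon_j|\le\frac{2\Lambda}{n^2y^3}+\frac\Lambda{ny}\le\frac{3\Lambda}{ny},$$
where $g=\alpha g_1+(1-\alpha)g_0$.

If $\Lambda\le3K$, it follows that $J(z-g)=z-\xi$ with $|\xi|\le54K^2/(ny)\le y/2$. Then $z-g\in\Omega$, so $g_j=(1+\varepsilon_j)\hat g_j(z-\xi)$, and therefore $\Lambda\le2K$. Since $\Lambda\le1/y$, continuity in $y$ shows that $\Lambda\le2K$ for all $y\ge y_0$. Using $|\hat g_j(z)|\le1/y$ and $|\hat g_j'(z)|\le K/y$, we conclude that
$$|g_j(z)-\hat g_j(z)|\le C/(ny^2)\qquad(y\ge y_0).\tag9$$

*Step 2: comparing measures.* For real $u$ and $y_k=(2k+1)\pi y_0$, the partial fraction expansion of $\tanh$ gives
$$h(x):=\frac1{1+e^{-(x-u)/y_0}}=\frac12-2y_0\sum_{k\ge0}\operatorname{Re}\frac1{u+\mathrm iy_k-x}.$$
Summing (9) shows that $\mathbb E\int h\,d\nu_j=\int h\,d\rho_j+O(n^{-1/2})$. By concentration, $\int h\,d\nu_j$ has variance $O(1/(Nn_jy_0^2))=O(1/n)$. Also,
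$$|h(x)-1_{x\ge u}|\le\frac{y_0^2}{(x-u)^2+y_0^2},$$
and the right side integrates to at most $2Ky_0$ against $\mathbb E\nu_j$ or $\rho_j$. Thus, uniformly in $u$,
$$\mathbb E\big|\nu_j[u,\infty)-\rho_j[u,\infty)\big|=O(n^{-1/2}).$$

Choose $u_\pm$ with $\rho[u_\pm,\infty)=\alpha\mp\ell n^{-1/2}$, taking $u_+=\infty$ if that mass is negative. With probability $1-O(1/\ell)$, the projection $F$ lies between the spectral projections onto $[u_+,\infty)$ and $[u_-,\infty)$. Let $u$ satisfy $\rho[u,\infty)=\alpha$. Since $\rho_j\le K^2\rho$, we obtain
$$\gamma=\int_u^\infty\big(|\omega-\theta|^{-2}-|\omega|^{-2}\big)\,d\rho+O_P(n^{-1/2}).$$

*Step 3: evaluating the integral.* Where $\rho$ has positive density, $\omega(x)$ is not real while $J(\omega(x))=x$ is. So the inequality defining $\Omega$ is an equality there. This gives $|\omega|=1+O(\alpha\theta)$, and then $x=2\operatorname{Re}\omega+O(\alpha\theta)$. Hence $|x|\le2+o(1)$, and the integrand equals
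$$\theta\Big(\frac{x-\theta}{1-\theta x+\theta^2}+o(1)\Big).$$
Finally, $\rho\to\rho_{\rm sc}$. If $m\to\infty$, then $u\to2$ and $x_m\to2$, and the integral is asymptotic to $\alpha\theta(2-\theta)/(1-\theta)^2$. If $m$ is constant, then $\theta\to0$, and the integral is asymptotic to $\alpha\theta x_m$. Both agree with the statement. ■

### 4.2 Rounding a randomly rotated block

Write $F=\frac{1-\gamma}mI+\gamma\Pi+F^\circ$. Then $\operatorname{tr}\Pi_jF^\circ=0$ for both $j$, $\|F^\circ\|\le1$, and $\|F^\circ\|_F^2=n(1-\alpha)(1-\gamma^2)$. With $s=\sqrt{n(1-\alpha)}/N$,
$$F_{21}/s=\beta I+B,\qquad\beta=\gamma\sqrt{n/(1-\alpha)},\qquad B=F^\circ_{21}/s.\tag{10}$$
The law of $H$ is invariant under separate rotations of the ranges of $\Pi_0$ and $\Pi_1$. We may therefore conjugate $F$ by a Haar element $R$ of $SO(n_0)\times SO(n_1)$, which leaves $\gamma$ fixed. This group contains $I_m\otimes Q$ for $Q\in SO(n)$, which sends $B$ to $QBQ^\top$.

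**Lemma 4.** *We have $\|B\|=O_P(\sqrt n)$ and $\operatorname{tr}B=O_P(n)$. If $m\le n$, then $\|B\|_F^2=(1-\gamma^2+o_P(1))n^2$.*

**Proof.** Condition on $F$ and randomize $R$. Write $F=VV^\top$, where $V$ has $n$ orthonormal columns and blocks $V_i$. The contribution of $\Pi_1V$ to $V_i$ has norm at most $\sqrt\alpha$. The contribution of $\Pi_0V$ is bounded by the norm of an $n\times n$ corner of a Haar matrix of size $n_0\ge N/2$. A net argument shows that this is $O_P(\sqrt\alpha)$. So $\|F_{21}\|=O_P(\alpha)$, which gives the first claim.

For a traceless symmetric $A$ and a uniform orthonormal pair $u,v\in\mathbb R^k$,
$$\mathbb E(u^\top Av)^2=\frac{\|A\|_F^2}{(k-1)(k+2)},\qquad\mathbb E(u^\top Au)^2=\frac{2\|A\|_F^2}{k(k+2)}.$$
Split the two coordinate vectors that define $B_{pq}$ along $\Pi_0$ and $\Pi_1$. The parts have squared lengths $n_j/N$. For $p\ne q$ all four parts are orthogonal, and the four resulting terms are uncorrelated by sign symmetry. This gives $\mathbb EB_{pq}^2=1-\gamma^2+O(1/n)$. The same formulas give $\mathbb EB_{pp}^2=O(1)$, and hence the second claim.

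The $SO(n_1)$ factor of $R$ can be absorbed into $I_m\otimes Q$, which preserves $\|B\|_F$. As a function of the other factor, $\|B\|_F$ is $2/s$-Lipschitz. Its variance is therefore $O(1/(s^2N))=O(m)$, which proves the last claim. ■

**Lemma 5.** *Let $L=\sqrt{2\log n}$. Let $B$ be deterministic, with $\|B\|=O(\sqrt n)$ and $\operatorname{tr}B=O(n)$, and let $Q$ be Haar on $SO(n)$. Let $a$ be the fraction of fixed points of an optimal assignment for $\beta I+QBQ^\top$.*

*(a) If $\|B\|_F\le(1+o(1))n$ and $\beta\ge(1+\epsilon)L$, then $a\to1$ in probability.*

*(b) If $\|B\|_F=(1+o(1))n$ and $|\beta|\le(1-\epsilon)L$, then $a\to0$ in probability.*

**Proof.** Put $Z=QBQ^\top$, and fix a small $\delta>0$. The second moment of a quadratic form on the sphere gives $\mathbb EZ_{pp}^2=O(1)$.

For $p\ne q$, let $v$ be the $q$th row of $Q$. Given $v$, the entry $Z_{pq}$ is distributed as $(\|Bv\|^2-(v^\top Bv)^2)^{1/2}\,\xi$, where $\xi$ is a coordinate of a uniform point on $S^{n-2}$. By concentration, $\|Bv\|$ is within $n^{1/4}$ of $\|B\|_F/\sqrt n$, except with probability $e^{-\Omega(\sqrt n)}$. We have $\Pr(\xi\ge t)\le e^{-(n-1)t^2/2}$. The density of $\sqrt n\,\xi$ is asymptotic to the normal density on $[-2L,2L]$. Therefore, for large $n$,
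$$\mathbb E(Z_{pq}-(1+\delta)L)_+\le1/n,$$
and in case (b) also $\Pr(Z_{pq}\ge(1-\delta)L+1)\ge n^{-1+\delta}$.

Let $S=\sum_p|Z_{pp}|+\sum_{p\ne q}(Z_{pq}-(1+\delta)L)_+$, so that $S=O_P(n)$. The optimal score is at most
$$n\big(a\beta+(1-a)(1+\delta)L\big)+S.\tag{11}$$
The identity scores at least $n\beta-S$. Comparing the two proves (a).

For (b), call an off-diagonal entry *large* if it exceeds $(1-\delta)L$. Fix $\lceil\delta n\rceil$ rows and as many columns. Let $\Psi$ be the Euclidean norm of the numbers $(Z_{pq}-(1-\delta)L)_+$, taken over the off-diagonal entries of this rectangle. Then $\Psi$ is $O(\sqrt n)$-Lipschitz in $Q$, and $\mathbb E\Psi^2=\Omega(n^{1+\delta})$. Concentration gives $\Pr(\Psi=0)\le e^{-\Omega(n^{1+\delta})}$.

There are at most $4^n$ rectangles, so with high probability each contains a large entry. A maximal matching of large entries then misses at most $\delta n$ rows. By concentration, all entries of $Z$ are $O(L)$ with high probability. Completing the matching therefore gives an assignment of score at least $(1-O(\delta))nL$. By (11), $a\le O(\delta/\epsilon)+o_P(1)$, and $\delta$ is arbitrary. ■

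**Proof of Theorem 2.** After changing $\epsilon$, the two hypotheses read $\theta\ge(1+\epsilon)\theta_*$ and $\theta\le(1-\epsilon)\theta_*$. Put $\chi(\theta)=(1-\theta)^{-2}-1$. This function is convex on $[0,1)$, with $\chi(0)=0$ and $\chi(\theta_*)=b$. Since $\theta_*\le b/2$, we have $\theta_*/m\to0$. Whenever Proposition 3 applies, (10) gives
$$\beta=(1+o(1))\,\frac{\chi(\theta)}{b}\,L+O_P(1).\tag{12}$$
We apply Lemma 5 conditionally on $(\beta,B)$, with its hypotheses supplied by Lemma 4.

Let $\theta\ge(1+\epsilon)\theta_*$. Suppose first that $b$ is bounded, so that $m\le n$. Decrease $\epsilon$ until $\limsup(1+\epsilon)\theta_*<1$. Monotonicity of $\gamma$, together with (12) at $(1+\epsilon)\theta_*$, gives $\beta\ge(1+\epsilon-o_P(1))L$. Lemma 5(a) applies.

Suppose instead that $b\to\infty$. Then $m\to\infty$ and $\theta\ge1+\epsilon/2$ for large $n$. By interlacing, at most $n$ eigenvalues of $H$ exceed $\|W\|=2+o_P(1)$. So the atom in (4) at the value $1+\epsilon/2$, together with monotonicity, shows that $\gamma$ is bounded away from 0 with high probability. Thus $\beta=\Omega(\sqrt n)$, while $\|B\|_F\le\sqrt n\,\|B\|=O_P(n)$. Lemma 5(a) applies after dividing by a large constant.

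Finally, let $\theta\le(1-\epsilon)\theta_*$. If $m\le n$, then (12) gives $|\beta|\le(1-\epsilon+o_P(1))L$ and $\gamma=o_P(1)$, so Lemma 5(b) applies. If $m>n$, then $\eta_{\rm eig}^2\sim m/n\sim\eta_2^2$, and Theorem 1(a) applies. ■

## 5 Conclusions

Under Gaussian noise, with many objects per set, rotation equivariant relaxations followed by rounding on $r$ sets have the threshold $m/n+r/(4\log n)$. When $m\gg n/\log n$, the eigenvector algorithm of [1] attains it, and neither a better relaxation of this kind nor a larger fixed $r$ helps. When $m\ll n/\log n$, keeping only the $n$ leading eigenvectors does worse than not synchronizing at all. In between, filtering the whole spectrum adds the spectral and pairwise thresholds together.

These results are asymptotic in $n$, and they concern the fraction of correct matches. They do not address exact recovery, or the non-Gaussian noise in the experiments of [1]. They do show what a method must do to pass all the thresholds $\eta_r^2$: it must use the coordinates of an unbounded number of sets in a way that is not rotation invariant.

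## References

[1] D. Pachauri, R. Kondor, and V. Singh. Solving the multi-way matching problem by permutation synchronization. In *NIPS*, 2013.

[2] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 2011.

[3] S. Ling. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. arXiv:2008.05341.

[4] C. Gao and A. Y. Zhang. Iterative algorithm for discrete structure recovery. *Annals of Statistics*, 50, 2022.

[5] D. Nguyen and A. Y. Zhang. A novel and optimal spectral method for permutation synchronization. arXiv:2303.12051.

[6] E. Romanov and M. Gavish. The noise-sensitivity phase transition in spectral group synchronization over compact groups. arXiv:1803.03287.

[7] Z. Li. Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410.

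[8] O. E. Dai, D. Cullina, and N. Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.

[9] T. L. H. Wee, K. Y. Yang, Z. Fan, and C. Mao. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026.

[10] R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892.

[11] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. In *COLT*, 2025.

[12] A. Carpentier, C. Giraud, and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. Preprint, 2025.

[13] Z. Fan, C. Mao, Y. Wu, and J. Xu. Spectral graph matching and regularized quadratic relaxations I. *Foundations of Computational Mathematics*, 23, 2023.

[14] J. Bun, R. Allez, J.-P. Bouchaud, and M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Transactions on Information Theory*, 62, 2016.

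[15] Y. Chen, L. Guibas, and Q. Huang. Near-optimal joint object matching via convex relaxation. In *ICML*, 2014.

[16] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*, Sections 2.3 and 4.4. Cambridge University Press, 2010.

[17] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.

[18] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

[19] A. El Alaoui, F. Krzakala, and M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. *Annals of Statistics*, 48, 2020.

[20] P. Biane. On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal*, 46, 1997.
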